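# KAGO: Competing with the Best Kronecker Preconditioner in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad and ASGO perform almost as well as the best preconditioner of their class chosen in hindsight. No guarantee of this kind was known for Kronecker products of full matrices, the class used by Shampoo, K-FAC and TNT, and the extension of ASGO to tensors was left open. We present KAGO, which keeps one small matrix per mode and competes with the best Kronecker product in hindsight on every gradient sequence. Distances are measured in the tensor spectral norm. For tensors of order $d$ the competitive ratio is $O(\sqrt{d\log d})$, independently of the dimensions and the horizon. We derive nonsmooth and smooth convergence rates for tensors of every order, and lower bounds that nearly match the nonsmooth rate. For $n\times n$ matrices, we give gradient sequences on which the regrets of ASGO and Shampoo exceed that of KAGO by factors $n^{1/4}$ and $n^{1/8}$, up to logarithms. KAGO gradually forgets old gradients, and we show that this is necessary for a ratio polynomial in $d$.

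## 1 Introduction

The weights of a neural network are matrices and tensors, and structured optimizers use this shape to make preconditioning affordable. For a weight $W\in\mathbb R^{m_1\times\dots\times m_d}$, they take steps

$$W_{t+1}=W_t-\eta\Lambda_t^{-1}G_t,\qquad \Lambda_t=A_{t,1}\otimes\dots\otimes A_{t,d},\qquad A_{t,j}\in\mathbb R^{m_j\times m_j}.$$

The case of one nontrivial factor is well understood. For matrices, ASGO (An et al., 2025), also called one-sided Shampoo (Xie et al., 2025a), has regret

$$O\Big(D_{\rm op}\,{\rm tr}\big(\textstyle\sum_tG_tG_t^\top\big)^{1/2}\Big),$$

where $D_{\rm op}$ is a distance in the spectral norm. Up to a constant, this is the bound of the best fixed one-sided preconditioner.

The proof uses the fact that the best preconditioner for the first $t$ gradients increases with $t$ in the Loewner order. With two or more factors this fails. The Kronecker products form a nonconvex set, and a gradient that calls for enlarging one factor may call for shrinking another. The known regret bound for two-sided Shampoo is no better than the better of the two one-sided bounds, and An et al. name the extension to tensors as an open problem. We therefore ask:

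*Can an optimizer that stores only the Kronecker factors compete with the best Kronecker product in hindsight, for tensors of any order?*

We show that it can. Our algorithm, KAGO (**K**ronecker **A**daptive **G**radient **O**ptimization), updates each factor from the gradient whitened by all the factors. It discounts old gradients and learns the overall scale separately. Our contributions are as follows.

- KAGO learns the best Kronecker preconditioner up to an absolute constant (Theorem 1). Its regret is within $O(\sqrt{d\log d})$ of the corresponding hindsight bound, apart from a term independent of the horizon (Theorem 2).
- The nonsmooth and smooth theorems of An et al. extend to tensors of every order, in the tensor spectral norm (Corollary 3 and Theorem 6). One version needs neither projections nor bounded iterates. Theorem 5 gives lower bounds.
- Two-sided preconditioning can be polynomially better than ASGO and Shampoo, however those methods are tuned (Proposition 4).
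- Kronecker preconditioners that only increase must lose a factor $e^{\Omega(\sqrt d)}$ in the guarantee of Theorem 1 (Proposition 7).

## 2 Related Work

**Adaptive gradient methods.** Competing with the best preconditioner in hindsight goes back to Duchi et al. (2011) and McMahan and Streeter (2010). Gupta et al. (2017) gave a general framework. Xie et al. (2025a,b) analyzed it for the positive matrices in a matrix algebra, which covers the diagonal and one-sided classes but not Kronecker products. Jiang et al. (2026) and Kovalev (2026) obtained the one-sided guarantee without quadratic projections. Levy and Duchi (2019) studied when diagonal preconditioners are minimax optimal.

**Optimization with matrix and tensor structure.** K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) and TNT (Ren and Goldfarb, 2021) use Kronecker products. Jiang et al. (2026) sharpened the matrix regret bound of Shampoo, and Li et al. (2026) proved nonconvex rates. To our knowledge, no earlier bound competes with the best Kronecker product of full matrices. The tensor spectral norm is NP-hard to compute (Hillar and Lim, 2013), so tensor versions of Muon use relaxations of it (Bogachev et al., 2026). KAGO never evaluates this norm.

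**Origins of the ingredients.** Updating one factor after whitening by the others is the flip-flop iteration for matrix normal models (Dutilleul, 1999), also used in KL-Shampoo (Lin et al., 2025). Separating scale from shape resembles grafting (Agarwal et al., 2020). Our first weight update is discounted follow-the-regularized-leader (Ahn et al., 2024), analyzed in the manner of centered mirror descent (Jacobsen and Cutkosky, 2022). The new part is the analysis of the coupled factors in Appendix B.

## 3 Our KAGO Algorithm

### 3.1 Notation and problem setting

Let $d\ge2$. We identify tensors in $\mathbb R^{m_1\times\dots\times m_d}$ with vectors, and write $g_t$ for the vector form of $G_t$.

- $\|X\|_{\rm op}$ is the maximum of $\langle X,x_1\otimes\dots\otimes x_d\rangle$ over unit vectors $x_j$. It is at most the spectral norm of any unfolding of $X$.
- $\|X\|_{\rm F}$ is the Euclidean norm, and $\|X\|_\Lambda^2=\langle X,\Lambda X\rangle$.
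- $X_{(j)}$ is the unfolding of $X$ whose rows are indexed by mode $j$.
- For a matrix $Q$, $\|Q\|_p$ is the Schatten norm, $\|Q\|_*=\|Q\|_1$, and $\|Q\|_{(r)}$ is the sum of the $r$ largest singular values.

We minimize $f(W)=\mathbb E_\xi f(W;\xi)$ using unbiased stochastic subgradients $G_t$. The regret against $U$ is ${\rm Reg}_T(U)=\sum_{t<T}\langle G_t,W_t-U\rangle$.

Fix exponents $\theta\in[0,1]^d$ with $\sum_j\theta_j=d-1$, and define

$$\mathcal K_\theta=\big\{b_1^{\theta_1}\otimes\dots\otimes b_d^{\theta_d}:\ b_j\succ0,\ {\rm tr}\,b_j=1\big\},\qquad 
\Phi_\theta=\inf_{B\in\mathcal K_\theta}\Big(\sum_{t<T}\|G_t\|_{B^{-1}}^2\Big)^{1/2}.$$

A mode with $\theta_j=0$ carries the identity. On the other modes the exponents only set a normalization: every Kronecker product of positive definite matrices is a multiple of a member of $\mathcal K_\theta$.

This normalization ensures $\|X\|_B\le\|X\|_{\rm op}$ for all $B\in\mathcal K_\theta$ (Lemma 2). Hence, if $\|U-W_0\|_{\rm op}\le D$, gradient descent has the regret bound $D\Phi_\theta$ when its preconditioner and step size are chosen in hindsight. This is our benchmark.

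For $d=2$ and $\theta=(1,0)$ we have $\Phi_\theta={\rm tr}(\sum_tG_tG_t^\top)^{1/2}$, the quantity in the ASGO bound. Its direct tensor analogue is $\theta=(1,\dots,1,0)$. The choice $\theta=(\frac12,\frac12)$ is two-sided.

### 3.2 KAGO (Algorithm 1)

Let $\bar m=\max\{m_j:\theta_j>0\}$, and set

$$\gamma_j=\frac{\theta_j}{1+\theta_j},\quad \kappa=(10d)^{-3},\quad \tau=\ln\frac1\kappa,\quad H=25\tau,\quad \bar h=\frac{\kappa^2}{2\bar m},\quad K=1+\frac{dH}2.$$

We have not optimized these constants.

> **Algorithm 1: KAGO**
>
> **Input:** $W_0$, exponents $\theta$, step size $\eta$, and $\epsilon>0$.
>
> Initialize $\lambda=\kappa\epsilon$, $S=0$, and $V_j=m_j^{-1-\theta_j}I$ for each mode $j$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Receive $G_t$ at $W_t$. Set $S\leftarrow S+G_t$ and $r\leftarrow1$.
> 2. **While** $r>0$, perform one *pass*:
>    - $A_j=V_j^{\gamma_j}$, $\ \Lambda=\lambda A_1\otimes\dots\otimes A_d$, $\ \ell=\|G_t\|_{\Lambda^{-1}}^2$.
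>    - $w=\min\{r,\ \bar h\lambda/(H\ell)\}$ and $h=Hw\ell/\lambda$.
>    - $Z=\Lambda^{-1/2}G_t/\sqrt\ell$ and $\rho_j=(1-\kappa)Z_{(j)}Z_{(j)}^\top+\kappa I/m_j$.
>    - $V_j\leftarrow V_j+hA_j^{1/2}\rho_jA_j^{1/2}$, then rescale $V_j$ so that ${\rm tr}\,V_j^{1-\gamma_j}=1$.
>    - $\lambda\leftarrow\lambda+w\ell$, $\ S\leftarrow e^{-dh/2}S$, $\ r\leftarrow r-w$.
> 3. Let $\Lambda_t$ be the matrix $\Lambda$ of this round with the smallest $\ell$.
> 4. **Option I:** $W_{t+1}=W_0-\eta\,(\lambda V_1^{\gamma_1}\otimes\dots\otimes V_d^{\gamma_d})^{-1}S$.
>
>    **Option II:** $W_{t+1}$ is the $\|\cdot\|_{\Lambda_t}$-projection of $W_t-\eta\Lambda_t^{-1}G_t$ onto a closed convex set $\mathcal W$, which may be the whole space.

If $G_t=0$, the loop is skipped and $\Lambda_t$ is the current preconditioner. If $\theta_j=0$, then $A_j=I$ and $V_j$ is not stored.

The rescaling makes $V_j$ a moving average. The loop only serves to absorb an unusually large gradient in pieces. The preconditioner takes $O(\sum_jm_j^2)$ memory, and a pass costs $O(\prod_jm_j\cdot\sum_jm_j+\sum_jm_j^3)$ operations, like a Shampoo step. These sums run over the modes with $\theta_j>0$.

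## 4 Nonsmooth Theory

The first two theorems hold for arbitrary gradient sequences, including adaptively chosen ones. Write $\bar\Phi=\max\{\Phi_\theta,\epsilon\}$.

**Theorem 1 (Learning the preconditioner).** *Throughout Algorithm 1, $\Lambda/\lambda\in\mathcal K_\theta$. Moreover,*

$$\lambda\le2\bar\Phi\qquad\text{and}\qquad\sum_{t<T}\|G_t\|^2_{\Lambda_t^{-1}}\le2\bar\Phi .$$

*The total number of passes is at most $T+(2H/\bar h)\ln\big(2\bar\Phi/(\kappa\epsilon)\big)$.*

For comparison, a fixed preconditioner $\lambda B$ with $B\in\mathcal K_\theta$ cannot make both displayed quantities smaller than $\Phi_\theta$.

**Theorem 2 (Regret).** *Let $\eta=D\sqrt K$ and $C_d=2\sqrt K\le13\sqrt{d\ln(10d)}$. Then*

$${\rm Reg}_T(U)\le C_d\,D\max\{\Phi_\theta,\epsilon\}$$

*in each of the following settings.*

*(a) Option I is used with any $\theta$, $\ \|U-W_0\|_{\rm op}\le D$, $\ \|G_t\|_{\rm F}\le\Gamma$ for all $t$, and*

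$$\epsilon^2\ge\frac{H\Gamma^2}{\kappa^2\bar h}\prod_j\Big(\frac{2m_j}\kappa\Big)^{\theta_j}.$$

*In this setting every round has at most one pass.*

*(b) Option II is used with $\theta=(1,\dots,1,0)$ and any $\epsilon>0$, $\ U\in\mathcal W$, and $\|W_t-U\|_{\rm op}\le D$ for all $t$.*

**Assumption 1 (Convexity).** $f$ is convex with a minimizer $W_*$, and setting (a) or (b) holds almost surely with $U=W_*$ and a deterministic $D$.

**Corollary 3 (Nonsmooth convergence).** *Under Assumption 1, suppose that $\mathbb E[g_tg_t^\top]\preceq Q_1^2\otimes\dots\otimes Q_d^2$ with $Q_j\succ0$. Then*

$$\frac1T\sum_{t<T}\mathbb E f(W_t)-f(W_*)\le\frac{C_dD}{\sqrt T}\prod_{j=1}^d\|Q_j\|_{2/(1+\theta_j)}+\frac{C_dD\epsilon}T .$$

The algorithm does not need to know the $Q_j$. For $\theta=(1,\dots,1,0)$ the product is $\|Q_1\|_*\cdots\|Q_{d-1}\|_*\|Q_d\|_{\rm F}$.

**Remark 1.** Setting (b) makes the same assumption on the iterates as An et al., and for $d=2$ it recovers their nonsmooth rate up to a constant. Setting (a) involves only the initial distance. Its cost is the additive term $\epsilon=O_d\big(\Gamma(\bar m\prod_jm_j^{\theta_j})^{1/2}\big)$, which does not grow with $T$. For $n\times n$ matrices this is $O(n\Gamma)$. A similar term appears in Jiang et al. (2026).

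**Comparison with tensor Shampoo.** Let $C_j=\sum_tG_{t,(j)}G_{t,(j)}^\top$, and let $r_G$ be the geometric mean over $j$ of $\max_t{\rm rank}\,G_{t,(j)}$. With vanishing damping, Gupta et al. (2018) prove

$$\sum_tg_tg_t^\top\preceq r_G\bigotimes_jC_j^{1/d}
\qquad\text{and}\qquad
{\rm Reg}_T\le\sqrt{2r_G}\,D_{\rm F}\prod_j{\rm tr}\,C_j^{1/(2d)},$$

where $D_{\rm F}$ bounds the distances in the Frobenius norm. The first inequality and (7) in Appendix C give $\Phi_\theta\le\sqrt{r_G}\prod_j{\rm tr}\,C_j^{1/(2d)}$. So our gradient term is never larger, and the Frobenius distance is replaced by the spectral distance.

**Comparison with ASGO and Shampoo on matrices.** Here we can separate the algorithms themselves.

**Proposition 4.** *Let $d=2$, $m_1=m_2=n$, $W_0=0$, $D>0$ and $R\in\mathbb N$. Fix unprojected ASGO (on either side) or unprojected Shampoo, with any positive step size and damping. There is a gradient sequence with $\|G_t\|_{\rm F}\le1$ and*

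$$\Phi_{(1/2,1/2)}\le2\sqrt R\,(1+\ln n)^{3/2}$$

*on which $\max_{\|U\|_{\rm op}\le D}{\rm Reg}_T(U)$ is at least $D\sqrt R\,n^{1/4}$ for ASGO, and at least $D\sqrt R\,n^{1/8}$ for Shampoo.*

For $R\ge n^2$, Theorem 2(a) gives regret $O(D\sqrt R\log^{3/2}n)$ on these sequences.

**Comparison with all first-order methods.**

**Theorem 5 (Lower bound).** *Fix $Q_j\succ0$, integers $1\le r_j\le m_j$, $D>0$ and $T\ge\prod_jr_j$. For every algorithm that outputs $\hat W$ after $T$ oracle calls, there is a convex problem with $\|W_*\|_{\rm op}\le D$, bounded subgradients and $\mathbb E[g_tg_t^\top]\preceq\bigotimes_jQ_j^2$, on which*

$$\mathbb Ef(\hat W)-f(W_*)\ge\frac{D\prod_j\|Q_j\|_{(r_j)}}{80\sqrt{T\ln(5d)\sum_jr_j}} .$$

This nearly matches the leading term of Corollary 3 in two cases.

- Suppose that mode $d$ is the largest and $Q_d$ is a multiple of the identity. Take $r_j=m_j$ and $\theta=(1,\dots,1,0)$. The gap is $O(d\log d)$ for arbitrary $Q_1,\dots,Q_{d-1}$.
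- Suppose that all $Q_j$ have the same singular values $\sigma_1\ge\dots\ge\sigma_m$. Take equal $r_j$, $\theta_j=1-1/d$ and $p=2d/(2d-1)$. The number $\omega=\max_r\|Q_1\|_{(r)}r^{-1/(2d)}$ satisfies $\sigma_r\le\omega r^{-1/p}$. Hence $\|Q_1\|_p\le\omega(1+\ln m)$, and the gap is $O_d(\log^dm)$.

**Remark 2.** Theorem 1 is proved in Appendix B, and the other results of this section in Appendix C. The proof does not follow the hindsight optimum. It uses the fact that the logarithm of a Kronecker product is a sum over modes. A constant loss in each mode would give a ratio exponential in $d$, so the main work is to lose only $O(1/d)$ per mode even though the factors do not commute with their competitors.

## 5 Smooth Theory

Now let each $G_t$ average $M$ independent samples.

**Assumption 2 (Smoothness and variance).** For some $B\in\mathcal K_\theta$, the function $f$ is $L$-smooth with respect to $\|\cdot\|_B$, and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_{B^{-1}}^2\le\sigma^2$ for all $W$.

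**Theorem 6 (Smooth convergence).** *Under Assumptions 1 and 2,*

$$\frac1T\sum_{t<T}\mathbb Ef(W_t)-f(W_*)\le\frac{2C_d^2D^2L}T+\frac{2C_dD\sigma}{\sqrt{MT}}+\frac{2C_dD\epsilon}T .$$

The algorithm does not need to know $B$, $L$ or $\sigma$. The proof is in Appendix D.

**Comparison with ASGO.** Take $\theta=(1,\dots,1,0)$, and unfold $W$ so that its rows are indexed by the first $d-1$ modes. Suppose that the smoothness and variance assumptions of An et al. hold with the matrices $\bigotimes_{j<d}L_j$ and $\bigotimes_{j<d}\Sigma_j$. The choice $b_j=\frac12(L_j/{\rm tr}L_j+\Sigma_j/{\rm tr}\Sigma_j)$ gives Assumption 2 with

$$L=2^{d-1}\prod_{j<d}\|L_j\|_*,\qquad\sigma^2=2^{d-1}\prod_{j<d}\|\Sigma_j\|_*^2 .$$

The powers of two can be dropped when each $L_j$ is proportional to $\Sigma_j$. For fixed $d$ we thus obtain the rate of ASGO on this unfolding, with two gains. The distance is measured in the smaller tensor spectral norm, and the preconditioner has $\sum_{j<d}m_j^2$ entries instead of $\prod_{j<d}m_j^2$.

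## 6 Further Discussions on KAGO

**Forgetting is necessary.** AdaGrad, ASGO and the original Shampoo only increase their preconditioners. No such rule can satisfy Theorem 1 with an absolute constant.

**Proposition 7.** *Let $k=d-1\ge2$, $m_1=\dots=m_k=2$, $m_d=1$, $\theta=(1,\dots,1,0)$ and $\epsilon>0$. Suppose that an online rule produces $\Lambda_0\preceq\Lambda_1\preceq\cdots$ with $\Lambda_t/\lambda_t\in\mathcal K_\theta$. Suppose also that on every sequence both $\lambda_{T-1}$ and $\sum_{t<T}\|G_t\|^2_{\Lambda_t^{-1}}$ are at most $R\bar\Phi$. Then $5R^2\ge e^{\sqrt k/e}$.*

The proof is in Appendix E.

**Nearly linear cost.** The mild dependence on $d$ allows a matrix to be reshaped into many small modes. An $m\times n$ matrix with $m=2^k$ becomes a $2\times\dots\times2\times n$ tensor. A pass then costs $O(mn\log m)$, and the preconditioner has $O(\log m)$ entries. The ratio in Theorem 2(b) is $O(\sqrt{\log m\log\log m})$. The benchmark becomes the best Kronecker product of $2\times2$ matrices, which is weaker than the benchmark of ASGO.

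## 7 Conclusions

The best Kronecker preconditioner can be learned online at the amortized cost of Shampoo, with a competitive ratio that does not depend on the dimensions. This extends the ASGO theory to tensors of every order and shows that two-sided preconditioning can be polynomially better than one-sided preconditioning.

Several limits remain. The exponents $\theta$ are fixed in advance, and we do not compete with sums of Kronecker products. Setting (a) has a dimension-dependent additive term, while setting (b) assumes bounded iterates. The constants are conservative, we report no experiments, and nonconvex guarantees remain open.

## References

- N. Agarwal, R. Anil, E. Hazan, T. Koren, C. Zhang. Disentangling adaptive gradient methods from learning rates. Preprint, 2020.
- K. Ahn, Z. Zhang, Y. Kook, Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. ICML, 2024.
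- K. An, Y. Liu, R. Pan, Y. Ren, S. Ma, D. Goldfarb, T. Zhang. ASGO: Adaptive structured gradient optimization. NeurIPS, 2025. arXiv:2503.20762.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- V. Bogachev, V. Aletov, A. Molozhavenko, S. Kudriashov, M. Rakhuba. Tensorion: A tensor-aware generalization of the Muon optimizer. arXiv:2606.25975, 2026.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- P. Dutilleul. The MLE algorithm for the matrix normal distribution. J. Stat. Comput. Simul., 1999.
- V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. Preprint, 2017.
- V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. J. ACM, 2013.
- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
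- R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
- D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
- D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019.
- H. Li, Y. Dong, Z. Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326, 2026.
- W. Lin et al. Understanding and improving Shampoo and SOAP via Kullback–Leibler minimization. Preprint, 2025.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
- Y. Ren, D. Goldfarb. Tensor normal training for deep learning models. NeurIPS, 2021.
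- S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. ICML, 2025a.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025b.

## Appendix A: Auxiliary Lemmas for the Proof

**Lemma 1.** *Let $\gamma\in[0,\frac12]$. The following hold on positive definite matrices.*

1. *$X\mapsto X^\gamma$ is operator monotone and operator concave. In particular, $X\mapsto X^{-\gamma}$ reverses the Loewner order.*
2. *$X\mapsto{\rm tr}X^{1-\gamma}$ is concave, with gradient $(1-\gamma)X^{-\gamma}$.*
3. *${\rm tr}(X+Y)^{1-\gamma}\le{\rm tr}X^{1-\gamma}+{\rm tr}Y^{1-\gamma}$.*

*Proof.* Parts 1 and 2 are classical (Bhatia, 1997, Chapter V). For part 3, write the left side as ${\rm tr}[X(X+Y)^{-\gamma}]+{\rm tr}[Y(X+Y)^{-\gamma}]$ and apply part 1. ∎

**Lemma 2.** *For $C_j\succeq0$,*

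$$\|X\|^2_{C_1\otimes\dots\otimes C_{d-1}\otimes I}\le\|X\|_{\rm op}^2\prod_{j<d}{\rm tr}\,C_j,$$

*and likewise with the identity in any other position. Moreover, $\|X\|_B\le\|X\|_{\rm op}$ for all $B\in\mathcal K_\theta$.*

*Proof.* Expand each $C_j$ in its eigenbasis. Contracting $X$ with $d-1$ unit vectors leaves a vector of length at most $\|X\|_{\rm op}$, which proves the first claim.

Now let $B=\bigotimes_jb_j^{\theta_j}$, and let $E_j$ be $\bigotimes_lb_l$ with its $j$th factor replaced by $I$. The $E_j$ commute, and the numbers $1-\theta_j$ sum to one. The weighted AM–GM inequality gives

$$B=\prod_jE_j^{1-\theta_j}\preceq\sum_j(1-\theta_j)E_j.$$

Apply the first claim to each $E_j$. ∎

A superscript $+$ denotes a value after a pass. For a mode with $\theta_j>0$ we drop the index $j$ and write

$$N=A^{1/2}\rho A^{1/2},\qquad V+hN=\nu V^+ .$$

Since $\|Z\|_{\rm F}=1$, we have ${\rm tr}(NV^{-\gamma})={\rm tr}\rho=1$. Also $h\le\bar h$ and $\lambda^+-\lambda=w\ell=h\lambda/H$.

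**Lemma 3.** *In every pass:*

1. *$1\le\nu\le e^h$.*
2. *$V^{1-\gamma}\succeq\frac\kappa{2m}I$ and $hN\preceq\kappa V$.*
3. *$\nu^{1-\gamma}-1\ge(1-\gamma)(1-\kappa)h$.*
4. *$A^+\succeq e^{-h/2}A$. Consequently $\Lambda^+\succeq\beta\Lambda$, where $\beta=e^{-dh/2}$ satisfies $(1-\beta)\lambda\le(K-1)(\lambda^+-\lambda)$.*

*Proof.* By concavity, $1\le\nu^{1-\gamma}={\rm tr}(V+hN)^{1-\gamma}\le1+(1-\gamma)h$. This gives part 1.

Define $v_0$ by $v_0^{1-\gamma}=\kappa/(2m)$. Initially $V\succeq v_0I$. If this holds before a pass, then $N\succeq\kappa V^\gamma/m\succeq2v_0I$. Hence

$$V^+\succeq e^{-h}(1+2h)v_0I\succeq v_0I.$$

Since $\rho\preceq I$, we also get $N\preceq V^\gamma\preceq(2m/\kappa)V$. Together with $h\le\bar h$, this proves part 2.

Concavity at $V+hN$ and part 2 give

$$\nu^{1-\gamma}-1\ge(1-\gamma)h\,{\rm tr}[N(V+hN)^{-\gamma}]\ge(1-\gamma)h(1+\kappa)^{-\gamma},$$

which implies part 3.

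Finally, $V^+\succeq e^{-h}V$ and $\gamma\le\frac12$, so $A^+\succeq e^{-h/2}A$. This also holds for the identity factors. The last claim follows from $1-\beta\le dh/2$. ∎

## Appendix B: Proof of Theorem 1

Number the passes consecutively across rounds, and consider the first $J$ of them. In this appendix the index $i$ refers to passes. Thus $\lambda_0=\kappa\epsilon$, and $\lambda_J$ is the scale after $J$ passes. Assume that $\lambda_J\ge2\epsilon$, and define probability weights

$$\pi_i=\frac{\lambda_{i+1}-\lambda_i}{\lambda_J-\lambda_0},\qquad0\le i<J .$$

With $\zeta=\kappa^3$, define the clipped logarithm

$${\rm cl}(p)=\ln\frac{(1-\zeta)p+\zeta}{\zeta p+1-\zeta}=\int_\zeta^{1-\zeta}\Big(\frac p{up+1-u}-1\Big)\frac{du}{1-u}. \tag{1}$$

It satisfies ${\rm cl}(p)\le3\tau$ for all $p>0$, and ${\rm cl}(p)\le\ln p+2\kappa$ for $p\ge\kappa^2$.

The key lemma compares one learned factor with an arbitrary fixed competitor. It uses no relation between the modes.

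**Lemma 4 (One factor).** *Fix a mode with exponent $\theta>0$ and a matrix $b\succ0$ of trace one. Put $P_i=A_i^{1/2}b^{-\theta}A_i^{1/2}$. Let $p>0$ be the random variable whose law is given by*

$$\mathbb E\chi(p)=\sum_i\pi_i\,{\rm tr}[\rho_i\chi(P_i)]\qquad\text{for all functions }\chi .$$

*Then $\Pr(p\le\kappa^2)\le12\kappa$ and $\mathbb E\,{\rm cl}(p)\ge-13\kappa\tau$.*

*Proof.* **Step 1: a family of potentials.** Put $V_*=b^{1+\theta}$, so that $V_*^\gamma=b^\theta$ and ${\rm tr}V_*^{1-\gamma}=1$. For $u\in[0,1]$ define

$$U_i(u)=uV_i+(1-u)V_*,\qquad\psi_i(u)={\rm tr}\,U_i(u)^{1-\gamma}-1,\qquad y_i(u)={\rm tr}[V_iU_i(u)^{-\gamma}].$$

The function $\psi_i$ is concave and vanishes at $0$ and $1$. By Lemma 1(3) and $\gamma\le\frac12$,

$$0\le\psi_i(u)\le\sqrt u+\sqrt{1-u}-1\le\sqrt{u(1-u)} . \tag{2}$$

From $V_i=U_i+(1-u)(V_i-V_*)$ and $U_i\succeq uV_i$ we obtain

$$y_i(u)=1+\psi_i(u)+\frac{1-u}{1-\gamma}\psi_i'(u),\qquad0\le y_i(u)\le u^{-1/2}. \tag{3}$$

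**Step 2: one pass.** Fix $u\in(0,1)$ and let

$$z_i(u)={\rm tr}\big[\rho_i\,(uI+(1-u)P_i^{-1})^{-1}\big].$$

Operator concavity gives $uA_i+(1-u)b^\theta\preceq U_i^\gamma$. Therefore

$$z_i(u)={\rm tr}\big[N_i(uA_i+(1-u)b^\theta)^{-1}\big]\ge{\rm tr}[N_iU_i^{-\gamma}].$$

Let $F(V)={\rm tr}(uV+(1-u)V_*)^{1-\gamma}$. We estimate the common value $F(V_i+h_iN_i)=F(\nu_iV_{i+1})$ in two ways. By concavity,

$$F(V_i+h_iN_i)\le1+\psi_i(u)+u(1-\gamma)h_iz_i(u).$$

For $v\ge1$ we have $uvV_{i+1}+(1-u)V_*\preceq vU_{i+1}$. Integrating the derivative of $v\mapsto F(vV_{i+1})$ and using Lemma 3(3) gives

$$\begin{aligned}
F(\nu_iV_{i+1})&\ge1+\psi_{i+1}(u)+u(1-\gamma)\,y_{i+1}(u)\int_1^{\nu_i}v^{-\gamma}\,dv\\
&\ge1+\psi_{i+1}(u)+u(1-\gamma)(1-\kappa)h_i\,y_{i+1}(u).
\end{aligned}$$

The two estimates yield

$$h_iz_i(u)\ge\frac{\psi_{i+1}(u)-\psi_i(u)}{u(1-\gamma)}+(1-\kappa)h_i\,y_{i+1}(u). \tag{4}$$

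**Step 3: averaging.** Put

$$\psi=\sum_i\pi_i\psi_{i+1},\qquad z(u)=\sum_i\pi_iz_i(u)=\mathbb E\frac p{up+1-u}.$$

The function $\psi$ is concave and satisfies (2). Summation by parts, together with $\lambda_0\le\kappa(\lambda_J-\lambda_0)$, gives

$$\sum_i\lambda_i(\psi_{i+1}-\psi_i)=\lambda_J\psi_J-\lambda_0\psi_0-(\lambda_J-\lambda_0)\psi\ge-(\lambda_J-\lambda_0)(\psi+\kappa\sqrt u).$$

Multiply (4) by $\pi_i/h_i=\lambda_i/(H(\lambda_J-\lambda_0))$ and sum over $i$. Using (3), $1-\gamma\ge\frac12$ and $H\ge2$, we obtain

$$z(u)-1\ge\Big(1-\frac2{Hu}\Big)\psi(u)+\frac{1-u}{1-\gamma}\psi'(u)-\frac{2\kappa}{\sqrt u}. \tag{5}$$

**Step 4: small values of $p$.** Take $u=1-\kappa^2$. Concavity and (2) give $(1-u)\psi'(u)\ge-\psi(u)\ge-\kappa$. The first term on the right of (5) is nonnegative. Hence $z(u)\ge1-5\kappa$ and $uz(u)\ge1-6\kappa$.

The quantity $up/(up+1-u)$ is always at most $1$, and it is at most $\frac12$ when $p\le\kappa^2$. It follows that $\Pr(p\le\kappa^2)\le12\kappa$.

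**Step 5: the logarithm.** Divide (5) by $1-u$ and integrate over $[\zeta,1-\zeta]$. By (1), the left side becomes $\mathbb E\,{\rm cl}(p)$. The term containing $\psi'$ becomes an exact derivative, and its integral is

$$\frac{\psi(1-\zeta)-\psi(\zeta)}{1-\gamma}\ge-2\sqrt\zeta .$$

Concavity gives $\psi(u)\le2\psi(\frac12)$ for all $u$, and $\psi(u)\ge2(1-u)\psi(\frac12)$ for $u\ge\frac12$. Also $\int_\zeta^{1-\zeta}\frac{du}{u(1-u)}\le6\tau$. Since $H=25\tau$,

$$\int_\zeta^{1-\zeta}\Big(1-\frac2{Hu}\Big)\frac{\psi(u)}{1-u}\,du\ge\psi(\tfrac12)\Big(1-2\zeta-\frac{24\tau}H\Big)\ge0 .$$

The last term of (5) contributes at least $-12\kappa\tau$. Thus $\mathbb E\,{\rm cl}(p)\ge-2\kappa^{3/2}-12\kappa\tau\ge-13\kappa\tau$. ∎

**Proof of Theorem 1.** We have $A_j=(V_j^{1-\gamma_j})^{\theta_j}$ and ${\rm tr}V_j^{1-\gamma_j}=1$, so $\Lambda/\lambda\in\mathcal K_\theta$.

We next show that $\lambda_J\ge2\epsilon$ implies $\lambda_J\le2\Phi_\theta$. Fix $B=\bigotimes_jb_j^{\theta_j}\in\mathcal K_\theta$, and put $P_{i,j}=A_{i,j}^{1/2}b_j^{-\theta_j}A_{i,j}^{1/2}$. The weights $w_i$ of a round sum to at most one. Therefore

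$$\begin{aligned}
\sum_t\|G_t\|^2_{B^{-1}}&\ge\sum_iw_i\ell_i\lambda_i\Big\langle Z_i,\Big(\bigotimes_jP_{i,j}\Big)Z_i\Big\rangle\\
&=(\lambda_J-\lambda_0)\sum_i\pi_i\lambda_i\Big\langle Z_i,\Big(\bigotimes_jP_{i,j}\Big)Z_i\Big\rangle .
\end{aligned} \tag{6}$$

We couple the random variables of Lemma 4 across the modes. Draw $i$ according to $\pi$, and form the product of orthonormal eigenbases of $P_{i,1},\dots,P_{i,d}$. Then draw a member $x$ of this basis in one of two ways:

- with probability $1-\kappa$, use the weights $\langle x,Z_i\rangle^2$;
- with probability $\kappa$, use uniform weights.

Let $p_j$ be the eigenvalue belonging to the $j$th factor of $x$. By the definition of $\rho_{i,j}$, the variable $p_j$ has the law in Lemma 4 when $\theta_j>0$. It equals $1$ when $\theta_j=0$.

Let $\mathcal G$ be the event that the first alternative was used and that $p_j>\kappa^2$ for all $j$. Lemma 4 gives $\Pr(\mathcal G^c)\le13d\kappa$. Define

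$$Y=\ln\frac{\lambda_i}{\lambda_J}+\sum_j{\rm cl}(p_j),\qquad\text{so that}\quad Y\le3d\tau .$$

Since $\lambda_{i+1}\le e^\kappa\lambda_i$ and the logarithm is increasing,

$$\mathbb E\ln\frac{\lambda_i}{\lambda_J}\ge-\kappa+\frac1{\lambda_J-\lambda_0}\int_{\lambda_0}^{\lambda_J}\ln\frac s{\lambda_J}\,ds\ge-1-\kappa .$$

Lemma 4 now gives $\mathbb EY\ge-1-\kappa-13d\kappa\tau$. Hence

$$\begin{aligned}
\mathbb E[(2+Y)\mathbf 1_{\mathcal G}]&\ge1-\kappa-13d\kappa\tau-13d\kappa(2+3d\tau)\\
&\ge1-59d^2\kappa\tau\ \ge\ 0.73,
\end{aligned}$$

because $d^2\kappa\tau=3\ln(10d)/(1000d)\le0.0045$ for $d\ge2$.

On $\mathcal G$ we have

$$\lambda_i\prod_jp_j\ge\lambda_Je^{Y-2d\kappa}\ge\lambda_Je^{-1-2d\kappa}(2+Y).$$

The last sum in (6) is at least $\mathbb E[\lambda_i\prod_jp_j\,\mathbf 1_{\mathcal G}]$. Therefore

$$\sum_t\|G_t\|_{B^{-1}}^2\ge0.73\,(1-\kappa)\,e^{-1-2d\kappa}\lambda_J^2\ge\frac{\lambda_J^2}4 .$$

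Taking the infimum over $B$ gives $\lambda_J\le2\Phi_\theta$. So $\lambda\le2\bar\Phi$ after any number of passes.

A pass that does not end its round has $h=\bar h$, and it multiplies $\lambda$ by $1+\bar h/H\ge e^{\bar h/(2H)}$. This proves that each loop terminates and gives the bound on the number of passes.

Finally, the weights of a completed round sum to one. The choice of $\Lambda_t$ thus gives

$$\sum_t\|G_t\|^2_{\Lambda_t^{-1}}\le\sum_iw_i\ell_i=\sum_i(\lambda_{i+1}-\lambda_i)\le2\bar\Phi .\qquad∎$$

## Appendix C: Proof of the Nonsmooth Results

**Proof of Theorem 2.** Put $Y_t=W_t-\eta\Lambda_t^{-1}G_t$. Then

$$2\eta\langle G_t,W_t-U\rangle=\|W_t-U\|_{\Lambda_t}^2-\|Y_t-U\|_{\Lambda_t}^2+\eta^2\|G_t\|^2_{\Lambda_t^{-1}} .$$

By Theorem 1 and the choice $\eta=D\sqrt K$, it suffices to show that

$$\mathcal D:=\sum_{t<T}\big(\|W_t-U\|_{\Lambda_t}^2-\|Y_t-U\|_{\Lambda_t}^2\big)\le2KD^2\bar\Phi .$$

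*Setting (a).* Lemma 3(2) gives $\ell\le\lambda^{-1}\Gamma^2\prod_j(2m_j/\kappa)^{\theta_j}$. Since $\lambda\ge\kappa\epsilon$, the condition on $\epsilon$ implies $H\ell/\lambda\le\bar h$. So each round has at most one pass, and $\Lambda_t$ is the preconditioner at the start of round $t$. Let $\lambda_t$ be its scale, and let $\beta_t$ be the discount applied in that round, with $\beta_t=1$ if $G_t=0$.

By Lemma 3(4), $E_t=\Lambda_{t+1}-\beta_t\Lambda_t\succeq0$. Option I can be written as

$$\Lambda_{t+1}(W_{t+1}-W_0)=\beta_t\Lambda_t(Y_t-W_0).$$

Thus $W_{t+1}$ minimizes the nonnegative quadratic $X\mapsto\beta_t\|X-Y_t\|^2_{\Lambda_t}+\|X-W_0\|_{E_t}^2$, whose Hessian is $2\Lambda_{t+1}$. Evaluate this quadratic at $U$ and write $x_t=\|U-W_0\|_{\Lambda_t}^2$. This gives

$$\|W_{t+1}-U\|^2_{\Lambda_{t+1}}\le\|Y_t-U\|^2_{\Lambda_t}+x_{t+1}-\beta_tx_t .$$

Lemma 2 gives $x_t\le D^2\lambda_t$. By Lemma 3(4),

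$$\mathcal D\le x_{T-1}+\sum_{t<T-1}(1-\beta_t)x_t\le KD^2\lambda_{T-1}\le2KD^2\bar\Phi .$$

*Setting (b).* In any pass, Lemma 3(4) lets us write $A_j^+=e^{-h/2}A_j+R_j$ with $R_j\succeq0$. Expanding the product shows that $\Lambda^+-\beta\Lambda$ is a sum of matrices $C_1\otimes\dots\otimes C_{d-1}\otimes I$ with $C_j\succeq0$.

Since ${\rm tr}A_j={\rm tr}A_j^+=1$ for $j<d$, the numbers $\prod_j{\rm tr}\,C_j$ sum to $\lambda^+-\beta\lambda\le K(\lambda^+-\lambda)$. Lemma 2 therefore gives, for every $X$,

$$\|X\|^2_{\Lambda^+}-\|X\|^2_\Lambda\le K(\lambda^+-\lambda)\|X\|_{\rm op}^2 .$$

The projection does not increase the distance to $U$, so

$$\mathcal D\le\|W_0-U\|^2_{\Lambda_0}+\sum_{t=1}^{T-1}\big(\|W_t-U\|^2_{\Lambda_t}-\|W_t-U\|^2_{\Lambda_{t-1}}\big).$$

The matrices $\Lambda_t$ occur in order among the successive preconditioners. Apply the one-pass inequality to each intervening pass, and apply Lemma 2 to the initial preconditioner. The increments of $\lambda$ telescope, which gives $\mathcal D\le2KD^2\bar\Phi$. ∎

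**Proof of Corollary 3.** Put $p_j=2/(1+\theta_j)$, $b_j=Q_j^{p_j}/{\rm tr}\,Q_j^{p_j}$ and $B=\bigotimes_jb_j^{\theta_j}$. Then

$${\rm tr}\Big[B^{-1}\bigotimes_jQ_j^2\Big]=\prod_j\big({\rm tr}\,Q_j^{p_j}\big)^{1+\theta_j}=\prod_j\|Q_j\|_{p_j}^2 . \tag{7}$$

Jensen's inequality gives $\mathbb E\Phi_\theta\le\sqrt T\prod_j\|Q_j\|_{p_j}$. Convexity and unbiasedness give

$$\sum_t\big(\mathbb Ef(W_t)-f(W_*)\big)\le\mathbb E\,{\rm Reg}_T(W_*).$$

Now apply Theorem 2. ∎

**Proof of Proposition 4.** Both methods take steps $W_{t+1}=W_t-\eta\Lambda_t^{-1}G_t$. With damping $\delta>0$, left-sided ASGO and Shampoo use, respectively,

$$\Big(\big(\textstyle\sum_{s\le t}G_sG_s^\top\big)^{1/2}+\delta I\Big)\otimes I
\quad\text{and}\quad
\big(\delta I+\sum_{s\le t}G_sG_s^\top\big)^{1/4}\otimes\big(\delta I+\sum_{s\le t}G_s^\top G_s\big)^{1/4}.$$

Both increase with $t$. Right-sided ASGO is symmetric to the left-sided case. Put $q_i=i^{-3/4}$ and $Q={\rm diag}(q)$.

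*First phase.* Repeat the following $R$ times: for each pair $(i,l)$, present $G=q_iq_le_ie_l^\top$ and then $-G$. These gradients sum to zero, and $\sum_tg_tg_t^\top=2R\,Q^2\otimes Q^2$.

Let $W'$ be the iterate at the end of this phase, and let $\Lambda={\rm diag}(x)\otimes{\rm diag}(y)$ be the preconditioner. A pair starting at time $t$ contributes exactly $\eta\|G_t\|^2_{\Lambda_t^{-1}}\ge\eta\|G_t\|^2_{\Lambda^{-1}}$ to the regret. So the phase contributes at least $\eta\mathcal A/2$, where

$$\mathcal A=2R\Big(\sum_i\frac{q_i^2}{x_i}\Big)\Big(\sum_i\frac{q_i^2}{y_i}\Big).$$

*Second phase.* Choose $X=\pm DI$ with $\langle\Lambda X,W'\rangle\ge0$, and present $T'$ copies of $\Lambda X/(\eta T')$. As $T'\to\infty$, the total second moment of these gradients tends to zero. The preconditioner therefore stays arbitrarily close to $\Lambda$. The contribution to ${\rm Reg}_T(-X)$ tends to

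$$\frac{\langle\Lambda X,W'\rangle}\eta-\frac{\|X\|_\Lambda^2}{2\eta}+\frac{\|X\|_\Lambda^2}\eta\ge\frac{\|X\|_\Lambda^2}{2\eta}.$$

By AM–GM, the limit of the total regret is at least

$$\|X\|_\Lambda\sqrt{\mathcal A}=D\sqrt{2R}\,\Big[\sum_ix_iy_i\cdot\sum_i\frac{q_i^2}{x_i}\cdot\sum_i\frac{q_i^2}{y_i}\Big]^{1/2}.$$

For ASGO, $y_i=1$, and Cauchy–Schwarz shows that the bracket is at least $(\sum_iq_i)^2\ge n^{1/2}$. For Shampoo, $x_i=y_i=(\delta+cq_i^2)^{1/4}$ for some $c>0$. Then $(x_i/x_1)^2\ge q_i$, so the bracket is at least $\sum_iq_i\ge n^{1/4}$.

Finally, (7) gives

$$\Phi_{(1/2,1/2)}\le\sqrt{2R}\,\|Q\|_{4/3}^2+o(1)\le\sqrt{2R}\,(1+\ln n)^{3/2}+o(1).$$

All the claims hold once $T'$ is large enough. ∎

**Proof of Theorem 5.** We use Assouad's method. After rotating each mode, assume that each $Q_j$ is diagonal with decreasing entries. Define

$$\mathcal I=\prod_j\{1,\dots,r_j\},\quad R=|\mathcal I|,\quad r=\sum_jr_j,\quad q_i=\prod_j(Q_j)_{i_ji_j},$$

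$$\mu=\sqrt{R/(8T)}\le\tfrac12,\qquad a=\sqrt{3r\ln(5d)},\qquad\delta=D/(2a).$$

Given $s\in\{\pm1\}^{\mathcal I}$, a sample consists of a uniform index $i\in\mathcal I$ and a sign $\xi$ with mean $\mu s_i$. The loss is $\sqrt R\,q_i|W_i-\delta\xi|$. Its subgradients are bounded, and their second moment is at most $\bigotimes_jQ_j^2$. The tensor $W_*=\delta s$, padded with zeros, is a minimizer. Moreover,

$$f(W)-f(W_*)\ge\frac{\mu\delta}{\sqrt R}\sum_{i\in\mathcal I}q_i\,\mathbf 1\{s_iW_i\le0\}.$$

Reveal the samples to the algorithm. Flipping one $s_i$ changes their joint law by a Kullback–Leibler divergence of at most $4\mu^2T/R=\frac12$. For uniformly random $s$, Pinsker's inequality gives $\Pr(s_i\hat W_i\le0)\ge\frac14$.

Next take a $\frac1{2d}$-net of the unit sphere of each $\mathbb R^{r_j}$, of size at most $(5d)^{r_j}$. The norm $\|s\|_{\rm op}$ is at most twice its maximum over the product of these nets. Hoeffding's inequality gives

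$$\Pr(\|s\|_{\rm op}>2a)\le(5d)^re^{-a^2/2}\le\tfrac18.$$

Hence some $s$ with $\|W_*\|_{\rm op}\le D$ has expected error at least

$$\frac{\mu\delta}{8\sqrt R}\sum_iq_i=\frac{D\prod_j\|Q_j\|_{(r_j)}}{16\sqrt{24\,T\,r\ln(5d)}} .$$

Since $16\sqrt{24}<80$, the theorem follows. ∎

## Appendix D: Proof of Smooth Convergence

**Proof of Theorem 6.** Let $\mathcal R=\sum_{t<T}(\mathbb Ef(W_t)-f(W_*))$. This is finite, because in either setting the first $T$ iterates are bounded.

Smoothness gives $\|\nabla f(W)\|^2_{B^{-1}}\le2L(f(W)-f(W_*))$. The noise has mean zero, so

$$\mathbb E\Phi_\theta\le\Big(\sum_t\mathbb E\|G_t\|^2_{B^{-1}}\Big)^{1/2}\le\sqrt{2L\mathcal R}+\sigma\sqrt{T/M}.$$

Convexity and Theorem 2 then give

$$\begin{aligned}
\mathcal R&\le C_dD\big(\sqrt{2L\mathcal R}+\sigma\sqrt{T/M}+\epsilon\big)\\
&\le\tfrac12\mathcal R+C_d^2D^2L+C_dD\big(\sigma\sqrt{T/M}+\epsilon\big).
\end{aligned}$$

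Rearrange and divide by $T$. ∎

## Appendix E: Proof for Section 6

**Proof of Proposition 7.** Put $\alpha=k^{-k/2}$ and $c=\epsilon/\alpha$. Present $G_0=c\alpha\,e_1^{\otimes k}$ and then $G_1=c\,e_2^{\otimes k}$.

After the first gradient, $\bar\Phi=c\alpha$. After both, the choice $b_j={\rm diag}(1/k,1-1/k)$ shows that $\bar\Phi\le\sqrt5\,c$.

Write $\Lambda_1=\lambda_1\bigotimes_ja_j$ with ${\rm tr}\,a_j=1$, and let $p_j=(a_j)_{11}$. Then $(a_j^{-1})_{11}\ge1/p_j$ and $(a_j^{-1})_{22}\ge1/(1-p_j)$. The hypotheses, including $\Lambda_1\succeq\Lambda_0$, give

$$\lambda_1\le\sqrt5Rc,\qquad\|G_0\|^2_{\Lambda_1^{-1}}\le Rc\alpha,\qquad\|G_1\|^2_{\Lambda_1^{-1}}\le\sqrt5Rc .$$

Consequently $\prod_jp_j\ge\alpha/(5R^2)$ and $\prod_j(1-p_j)^{-1}\le5R^2$. By AM–GM,

$$\ln(5R^2)\ge\sum_jp_j\ge\sqrt k\,(5R^2)^{-1/k}.$$

If $5R^2\le e^k$, the right side is at least $\sqrt k/e$. Otherwise the conclusion is immediate. ∎
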